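# Positive Definite Least Square Estimation with Iteration Bounds Governed by Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fitting a symmetric $n\times n$ matrix to data by least squares, subject to a lower bound on its eigenvalues. Hu proved that a cutting-plane algorithm finds an approximate solution in finitely many iterations. We give two Newton algorithms that find such a solution with explicit bounds, governed by a rank rather than by $n$.

Suppose that the Gram matrix of the data is nonsingular, with condition number $\kappa$, and that bounds on the matrix entries are absent or too large to bind. If the optimal multiplier has rank $r$, the first algorithm takes $O(\sqrt r\log 2\kappa)$ steps, times one logarithm involving the accuracy. If at most $s$ eigenvalues of the solution exceed the lower bound, and $s$ is known, the second takes $O(\sqrt s\log2\kappa)$ steps, times two such logarithms. In exact arithmetic, a step costs eigendecompositions of order $n$ and $n^3$ operations times a polynomial in the rank and $\log\kappa$. Neither strict complementarity nor an eigenvalue gap is assumed.

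**Key Words.** Least square estimation, positive semidefinite Procrustes problem, self-concordance, low rank.

## 1. Introduction and Preliminaries

Let $a^j,b^j\in R^n$ for $j=1,\dots,L$, and let $\varepsilon>0$. The problem is to minimize
$$f(X)=\sum_{j=1}^L|Xa^j-b^j|^2$$
over symmetric matrices $X$ whose smallest eigenvalue $\lambda[X]$ is at least $\varepsilon$. For $\alpha\ge\varepsilon$, put $v(\alpha)=\inf\{f(X):\lambda[X]\ge\alpha\}$. Following Hu [8], we call $X$ *$\alpha$-suboptimal* if
$$\lambda[X]\ge\varepsilon\quad\text{and}\quad f(X)\le v(\alpha).$$
The main theorem of [8] says that, for $\alpha>\varepsilon$, finitely many eigenvector cuts produce such a matrix. Its proof uses compactness, obtained by imposing $|x_{ij}|\le K$ for a large $K$, and gives no iteration bound. We omit these entry bounds (see Remark 1).

Except in Remark 2, we assume that $H=\sum_j a^j(a^j)^T$ is nonsingular. After an orthogonal change of basis, $H=\operatorname{diag}(h_1,\dots,h_n)$ with $0<h_1\le\dots\le h_n$. Put
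$$\kappa=h_n/h_1,\qquad \beta=1+\lfloor\log_4\kappa\rfloor .$$
Let $X^0$ minimize $f$ over all symmetric matrices; it has a closed form [7]. Let $X^*$ attain $v(\alpha)$. Our bounds involve three integers:

- $q$, the number of eigenvalues of $X^0$ below $\alpha$;
- $r$, the rank of $\nabla f(X^*)$, which is at most the multiplicity of $\alpha$ as an eigenvalue of $X^*$;
- $s\ge1$, an upper bound on the rank of $X^*-\alpha I$.

For $\lambda[X^0]<\varepsilon<\alpha$, our first algorithm finds an $\alpha$-suboptimal matrix in
$$O\Big(\min\{\sqrt n,\ \sqrt{\beta q},\ \beta\sqrt r\}\ \log\frac{2\sqrt\kappa\,(\alpha-\lambda[X^0])}{\alpha-\varepsilon}\Big)$$
Newton steps. Each step solves a linear system of order at most $n\min\{q,13\beta r\}$, and $r$ need not be known. The second algorithm is given $s$ and takes $O(\beta\sqrt s)$ steps, up to two logarithmic factors. So when either rank is bounded, the work is $n^3$ times a polylogarithm, even for badly conditioned data.

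The closest earlier bounds are as follows, with $\delta$ denoting the accuracy.

- For eigenvector cuts, Bertsimas and Cory-Wright [2] obtain $(1+O(1/\delta))^{n^2}$ iterations. For strongly convex objectives, Oustry and Cerulli [12] obtain $O(1/\delta)$.
- The problem is now called the positive semidefinite Procrustes problem. The fast gradient method of Gillis and Sharma [6] solves it with $O(\sqrt\kappa\log(1/\delta))$ eigendecompositions.
- Interior point methods [11] take $O(\sqrt n\log(1/\delta))$ steps in $n(n+1)/2$ unknowns. The low-rank methods of [4, 14] reduce the cost of these steps rather than their number.
- On the spectrahedron, Garber [5] proves a dimension-free linear rate without strict complementarity. His bound is polynomial in the conditioning and in the reciprocal of the least nonzero eigenvalue of the solution.

We know of no earlier iteration bound for this problem that is polynomial in a rank and polylogarithmic in all the other parameters. Our bounds concern new algorithms, not Hu's. When $r$ and $s$ are both of order $n$, we only match the order of the interior point iteration bound.

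Several ingredients are borrowed. Shifted barriers appear in [13], piecewise defined barriers in [1], and barriers that vanish away from the boundary in [9]. Low-rank structure in spectral Newton systems is exploited in [15]. It is also well known that strong convexity and a bounded third derivative imply self-concordance. What we add is a choice of shifts, adapted to $H$, for which only a few eigenvalues ever meet the barrier.

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}AB$ for symmetric matrices and $\|\cdot\|_F$ for the Frobenius norm. Put
$$\mathcal LY=\tfrac12(HY+YH),\qquad \|Y\|_H^2=\langle Y,\mathcal LY\rangle=\|H^{1/2}Y\|_F^2\ \ge\ h_1\|Y\|_F^2 .$$
Then $f(X)=f(X^0)+\|X-X^0\|_H^2$. The optimality conditions for $X^*$ are
$$\Lambda^*:=\mathcal L(X^*-X^0)\succeq0,\qquad X^*-\alpha I\succeq0,\qquad\langle\Lambda^*,X^*-\alpha I\rangle=0, \tag{1}$$
and $r=\operatorname{rank}\Lambda^*$. The first two lemmas are standard.

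**Lemma 1** ([10], Section 4.1). Let $F$ be a $C^3$ function on an open convex set. Suppose that $F$ has positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies $|D^3F(y)[\Delta,\Delta,\Delta]|\le2|\Delta|_y^3$, where $|\Delta|_y^2=D^2F(y)[\Delta,\Delta]$. Let $|\cdot|_y^*$ be the dual norm, and call $\delta(y)=|\nabla F(y)|_y^*$ the decrement.

If $\delta=\delta(y)<1$, then $F$ has a unique minimizer $\hat y$, and $|y-\hat y|_y\le\delta/(1-\delta)$. The Newton step from $y$ leads to a point of the domain with decrement at most $(\delta/(1-\delta))^2$. □

**Lemma 2** (Daleckii–Krein formulas; cf. [3], Chapter V). Let $\chi\in C^3(0,\infty)$. Then $\operatorname{tr}\chi(S)$ is $C^3$ for $S\succ0$, with gradient $\chi'(S)$. If $S=\operatorname{diag}(\sigma_i)$, its second and third derivatives in the direction $D$ are
$$\sum_{i,j}\chi'[\sigma_i,\sigma_j]D_{ij}^2\qquad\text{and}\qquad2\sum_{i,j,l}\chi'[\sigma_i,\sigma_j,\sigma_l]D_{ij}D_{jl}D_{li},$$
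where the brackets denote divided differences. □

For $\ell=0,\dots,\beta-1$, call $\{i:4^\ell h_1\le h_i<4^{\ell+1}h_1\}$ a *band*. For a subspace $U\subset R^n$, let $\Pi[U]$ be the orthogonal projector onto the span of the restrictions of the vectors of $U$ to the individual bands.

**Lemma 3.** The projector $\Pi=\Pi[U]$ fixes every vector of $U$ and has rank $m\le\min\{n,\beta\dim U\}$. Moreover $\|H^{-1/4}\Pi H^{-1/4}\|_H^2\le5m/4$, and $H^{1/2}(I-\Pi)H^{-1/2}$ has spectral norm at most $2$.

**Proof.** The first assertion follows from the definition. The matrix $\Pi$ is block diagonal with respect to the bands. Within a band, $(h_i+h_j)/(2\sqrt{h_ih_j})\le5/4$ and $\sqrt{h_i/h_j}\le2$, which gives the two bounds. □

Both algorithms use the truncated barrier
$$\psi(\sigma)=-\ln\sigma-\sum_{i=1}^3\frac{(1-\sigma)^i}{i}\quad(0<\sigma<1),\qquad\psi(\sigma)=0\quad(\sigma\ge1).$$
Since $\psi'(\sigma)=-(1-\sigma)_+^3/\sigma$, this function is $C^3$, convex and nonnegative.

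Let $\mathbb E$ be a Euclidean space. Let $\mathcal A$ be a linear map from $\mathbb E$ to symmetric matrices with $\|\mathcal Ay\|_F\le\|y\|$, and let $\Pi_\circ$ be an orthogonal projector. For $c\in\mathbb E$, define
$$T=3(I-\Pi_\circ),\qquad S(y)=\mathcal Ay+T,\qquad F_c(y)=2\|y-c\|^2+\operatorname{tr}\psi(S(y)). \tag{2}$$
The domain $\{y:S(y)\succ0\}$ is assumed nonempty. The Hessian of $F_c$ does not depend on $c$. We write $\hat y(c)$ for the minimizer, which exists by strong convexity.

**Lemma 4.** The function $F_c$ satisfies the hypotheses of Lemma 1. With $S=S(y)$ and $\omega_y(\Delta)=\|S^{-1/2}(\mathcal A\Delta)S^{-1/2}\|_F$,
$$\max\{4\|\Delta\|^2,\ \|\Delta\|^2+\omega_y(\Delta)^2\}\le|\Delta|_y^2\le4\|\Delta\|^2+\omega_y(\Delta)^2. \tag{3}$$
Consequently
$$|g|_y^*\le\tfrac12\|g\|,\qquad|\mathcal A^*P|_y^*\le\|S^{1/2}PS^{1/2}\|_F. \tag{4}$$

**Proof.** Put $\chi=\psi+\ln$. Then $\chi''(\sigma)=2\sigma-3$ for $\sigma\le1$ and $\chi''(\sigma)=-\sigma^{-2}$ for $\sigma\ge1$. Hence $-3\le\chi''\le0$ and $|\chi'''|\le2$.

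Write $F_c=F^1-\ln\det S$, where $F^1(y)=2\|y-c\|^2+\operatorname{tr}\chi(S(y))$. Lemma 2 and the inequality $\sum|D_{ij}D_{jl}D_{li}|\le\|D\|_F^3$ give
$$\|\Delta\|^2\le D^2F^1[\Delta,\Delta]\le4\|\Delta\|^2,\qquad|D^3F^1[\Delta,\Delta,\Delta]|\le2\|\Delta\|^3 .$$
The second derivative of $-\ln\det S$ is $\omega_y(\Delta)^2$, and its third derivative is at most $2\omega_y(\Delta)^3$ in absolute value. Adding the two parts proves the third-derivative condition and (3), except for the lower bound $4\|\Delta\|^2$. That bound follows from the convexity of $\psi$. Also $F_c\to+\infty$ at the boundary, since $\psi(0+)=+\infty$. Finally, (4) follows from (3) by the Cauchy–Schwarz inequality. □

We call $y$ *centered for $c$* if its decrement for $F_c$ is at most $1/25$. By Lemma 1 and (3):

(a) if $y$ is centered for $c$, then $\|y-\hat y(c)\|\le1/48$;

(b) if the decrement at $y$ is at most $1/6$, one Newton step gives a centered point.

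**Lemma 5.** Suppose that
$$\mathcal Ay^*\succeq0,\qquad P^*\succeq0,\qquad\langle P^*,\mathcal Ay^*\rangle=0,\qquad4(y^*-c)=\mathcal A^*P^*. \tag{5}$$

(i) For every $y$ and every $\sigma<3$, the number of eigenvalues of $S(y)$ below $\sigma$ is at most $\operatorname{rank}\Pi_\circ+\|y-y^*\|^2/(3-\sigma)^2$.

(ii) Let $\hat y=\hat y(c)$ and $P=-\psi'(S(\hat y))\succeq0$. Then $4(\hat y-c)=\mathcal A^*P$, and
$$\tfrac{15}4\|\hat y-y^*\|^2\le\operatorname{rank}\Pi_\circ+\langle P^*-P,T\rangle .$$

**Proof.** (i) Suppose there are $d$ such eigenvalues. The span of their eigenvectors meets $\ker\Pi_\circ$ in dimension at least $d-\operatorname{rank}\Pi_\circ$. Every unit vector $u$ in this intersection satisfies $u^T(S(y^*)-S(y))u\ge3-\sigma$. Square this, sum over an orthonormal basis, and use $\|S(y^*)-S(y)\|_F\le\|y-y^*\|$.

(ii) The identity is the equation $\nabla F_c(\hat y)=0$. We have $S(y^*)\succeq T$, $S(\hat y)\succ0$ and $\langle P^*,S(y^*)\rangle=\langle P^*,T\rangle$. Therefore
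$$4\|\hat y-y^*\|^2=\langle P-P^*,S(\hat y)-S(y^*)\rangle\le\langle P,S(\hat y)\rangle+\langle P^*-P,T\rangle .$$
The term $\langle P,S(\hat y)\rangle=\sum_i(1-\sigma_i)_+^3$ is at most the number of eigenvalues $\sigma_i$ of $S(\hat y)$ below $1$. By (i), this number is at most $\operatorname{rank}\Pi_\circ+\|\hat y-y^*\|^2/4$. □

**Remark 1.** Suppose that $K\ge\max_{i,j}|x^0_{ij}|+h_1^{-1/2}\|X^0-\alpha I\|_H$. Then every $X$ with $f(X)\le f(\alpha I)$ satisfies $|x_{ij}|\le K$. This includes $X^*$ and every $\alpha$-suboptimal matrix, so our theorems apply to the problem of [8] with such a $K$. We do not treat entry bounds that bind.

Section 2 gives the first algorithm and its iteration bound. Section 3 bounds the work per iteration, and Section 4 extends the method to solutions of low rank.

## 2. An Algorithm and its Convergence

Let $\mathbb E$ be the space of symmetric $n\times n$ matrices with the norm $\|\cdot\|_H$, and take
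$$\mathcal AY=H^{1/4}YH^{1/4},\qquad\Pi_\circ=0,\qquad T=3I.$$
Since $\sqrt{h_ih_j}\le(h_i+h_j)/2$, we have $\|\mathcal AY\|_F\le\|Y\|_H$. The adjoint is $\mathcal A^*=\mathcal L^{-1}\mathcal A$. For $t>0$, put
$$\Phi_t(X)=2t^{-2}f(X)+\operatorname{tr}\psi\big(t^{-1}\mathcal A(X-\alpha I)+3I\big).$$
Up to a constant, $\Phi_t(X)=F_c(y)$, where
$$y=(X-\alpha I)/t,\qquad c=(X^0-\alpha I)/t. \tag{6}$$
Newton steps are invariant under this substitution.

**Algorithm 1**

*Step 1.*
Choose $\alpha\ge\varepsilon$, compute $X^0$, and let $k:=0$;
if $\lambda[X^0]\ge\varepsilon$, go to Step 4;
let $t_0=-\frac12\lambda[\mathcal A(X^0-\alpha I)]$.

*Step 2.*
Let $S^k=t_k^{-1}\mathcal A(X^k-\alpha I)+3I$;
let $U_k$ be the span of the eigenvectors of $S^k$ with eigenvalues below $2$;
let $\Pi_k=\Pi[U_k]$, $m_k=\max\{1,\operatorname{rank}\Pi_k\}$ and $\theta_k=1/(120\sqrt{m_k})$;
let $t_{k+1}=t_k/(1+\theta_k)$ and $\bar X=X^k+3(t_k-t_{k+1})\mathcal A^{-1}\Pi_k$.

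*Step 3.*
Obtain $X^{k+1}$ by one Newton step for $\Phi_{t_{k+1}}$ from $\bar X$;
$k:=k+1$;
if $\lambda[X^k]<\varepsilon$, go to Step 2.

*Step 4.*
Return $X^k$.

**Comments.**

(1) The Newton step is the solution of an unconstrained convex quadratic program.

(2) The iterates satisfy $X^k\succ\alpha I-3t_kH^{-1/2}$. Step 2 raises this lower bound, and raises the iterate by the same amount only on a subspace containing the directions near the bound. The step length depends on the dimension of that subspace.

If $\lambda[X^0]\ge\varepsilon$, then $X^0$ is optimal. For the rest of this section and in Section 3, assume that $\lambda[X^0]<\varepsilon$. Then $t_0>0$ and $q,r\ge1$. Put
$$p=\min\{q,\,13\beta r\},\qquad M=\min\{n,\,\beta p\}.$$

**Theorem 1.** Let $H$ be nonsingular and $\lambda[X^0]<\varepsilon<\alpha$. Algorithm 1 returns an $\alpha$-suboptimal matrix after at most
$$\Big\lceil121\sqrt M\ \ln\frac{3\sqrt\kappa\,(\alpha-\lambda[X^0])}{2(\alpha-\varepsilon)}\Big\rceil$$
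iterations. At every iteration, $\dim U_k\le p$.

**Proof.** Let $y$ and $c$ be given by (6) with $X=X^k$ and $t=t_k$, and write $S=S^k=S(y)$. We prove three claims, which hold for all $\alpha\ge\varepsilon$.

*Claim 1. The point $y$ lies in the domain and is centered for $c$.*

For $k=0$ we have $y=c$ and $\lambda[S]=1$, so the gradient vanishes. Assume the claim for $k$. Drop the subscript $k$ and put $\gamma=1+\theta$. At the parameter $t_{k+1}$, the substitution (6) sends $\bar X$ and $X^0$ to
$$\bar y=\gamma y+3\theta\mathcal A^{-1}\Pi\qquad\text{and}\qquad\gamma c.$$
Hence
$$\bar S:=S(\bar y)=\gamma S-3\theta(I-\Pi).$$

The subspaces $U$ and $U^\perp$ are invariant under both $S$ and $\Pi$. On $U$ we have $\bar S=\gamma S$. On $U^\perp$ we have $\gamma S\succeq\bar S\succeq(2-\theta)I\succeq I$. Therefore $\bar S\succ0$ and $\psi'(\bar S)=\psi'(\gamma S)$. It follows that
$$\nabla F_{\gamma c}(\bar y)=\gamma\nabla F_c(y)+12\theta\mathcal A^{-1}\Pi+\mathcal A^*\Xi,\qquad\Xi=\psi'(\gamma S)-\gamma\psi'(S).$$
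We bound the three terms in the norm $|\cdot|^*_{\bar y}$.

Since $\bar S\preceq\gamma S$, we have $\omega_{\bar y}\ge\omega_y/\gamma$. By (3), $|\Delta|_{\bar y}\ge|\Delta|_y/2$ for all $\Delta$. So the first term is at most $2\gamma/25$.

By (4) and Lemma 3, the second term is at most $3\sqrt5\,\theta\sqrt m$.

The matrix $\Xi$ is supported on the eigenvectors of $S$ with eigenvalues $\sigma<1$. There are at most $m$ of these, and they lie in $U$. The corresponding eigenvalues of $\bar S^{1/2}\Xi\bar S^{1/2}$ satisfy
$$0\le\gamma^2(1-\sigma)^3-(1-\gamma\sigma)_+^3\le(\gamma^2-1)(1-\sigma)^3+3\theta\sigma(1-\sigma)^2\le3\theta .$$
By (4), the third term is at most $3\theta\sqrt m$.

The decrement at $\bar y$ is thus at most
$$\frac2{25}\cdot\frac{121}{120}+\frac{3\sqrt5+3}{120}<0.162<\frac16 .$$
Property (b) completes the induction.

*Claim 2. We have $\|X^k-X^*\|_H\le3.6\sqrt{\beta r}\,t_k$ and $\dim U_k\le p$.*

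By (1), the conditions (5) hold with $y^*=(X^*-\alpha I)/t$ and $P^*=4\mathcal A^{-1}\Lambda^*/t$. The matrix $P^*$ has rank $r$. Let $\hat y$ and $P$ be as in Lemma 5, and put $\Pi^*=\Pi[\operatorname{range}P^*]$. Then $\operatorname{tr}P^*=\langle P^*,\Pi^*\rangle$ and $\operatorname{tr}P\ge\langle P,\Pi^*\rangle$. Also $\mathcal A^*(P^*-P)=4(y^*-\hat y)$. Lemmas 5(ii) and 3 now give
$$\tfrac{15}4\|\hat y-y^*\|_H^2\le3\langle P^*-P,\Pi^*\rangle\le12\|\hat y-y^*\|_H\,\|\mathcal A^{-1}\Pi^*\|_H\le6\sqrt{5\beta r}\,\|\hat y-y^*\|_H .$$
By (a),
$$\|y-y^*\|_H\le\tfrac85\sqrt{5\beta r}+\tfrac1{48}\le3.6\sqrt{\beta r}.$$
This is the first assertion. Lemma 5(i) with $\sigma=2$ then gives $\dim U_k\le13\beta r$.

The map $\mathcal L^{-1}$ preserves positive semidefiniteness, because $\mathcal L^{-1}B=\int_0^\infty e^{-uH/2}Be^{-uH/2}\,du$. Hence $\hat y-c=\frac14\mathcal L^{-1}\mathcal AP\succeq0$, and so $S(\hat y)\succeq\mathcal Ac+3I$. By Sylvester's law of inertia, the last matrix has exactly $q$ eigenvalues below $3$. Since $\|S-S(\hat y)\|_F\le1/48$, the matrix $S$ has at most $q$ eigenvalues below $2$.

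*Claim 3. We have $f(X^k)\le v(\alpha)$.*

Put $D=\|y^*-c\|_H$. Since $t\le t_0$, we have $\lambda[\mathcal Ac]\le-2$, while $\mathcal Ay^*\succeq0$. Thus $D\ge2$.

The point $z=y^*+(2/D)(c-y^*)$ is at distance $2$ from $y^*$. So $S(z)\succeq I$, and $F_c(z)=2(D-2)^2$. Since $2\|\hat y-c\|_H^2\le F_c(\hat y)\le F_c(z)$, we obtain
$$\|y-c\|_H\le D-2+\tfrac1{48}<D .$$
This says that $f(X^k)<f(X^*)$.

*Termination.* By Claim 2 and Lemma 3, $m_k\le M$. Hence $\ln(1+\theta_k)\ge1/(121\sqrt M)$, and
$$t_k\le t_0\exp\big(-k/(121\sqrt M)\big),\qquad t_0\le\tfrac12\sqrt{h_n}\,(\alpha-\lambda[X^0]). \tag{7}$$
From $S^k\succ0$ we get $\lambda[X^k]>\alpha-3t_k/\sqrt{h_1}$. The algorithm has therefore stopped by the time $3t_k\le(\alpha-\varepsilon)\sqrt{h_1}$, and (7) gives the stated bound. By Claim 3, the output is $\alpha$-suboptimal. □

For $\alpha=\varepsilon$, Hu shows that the cluster points of her sequence are optimal. Algorithm 1 converges at a global linear rate.

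**Theorem 2.** Let $H$ be nonsingular and $\lambda[X^0]<\varepsilon=\alpha$. Every iterate of Algorithm 1 satisfies
$$\|X^k-X^*\|_H\le3.6\sqrt{\beta r}\ t_0\exp\big(-k/(121\sqrt M)\big).$$
The matrix $\tilde X^k=X^k+3t_kH^{-1/2}$ is feasible. Moreover $\|\tilde X^k-X^k\|_H=3\sqrt n\,t_k$ and $f(X^k)\le v(\varepsilon)\le f(\tilde X^k)$.

**Proof.** The first bound follows from Claim 2 and (7). Feasibility of $\tilde X^k$ follows from $S^k\succ0$. The remaining assertions follow from $\|H^{-1/2}\|_H=\sqrt n$ and Claim 3. □

## 3. Computational Cost

We count operations in exact real arithmetic, and count eigendecompositions separately. We report no numerical experiments. The Newton equation has $n(n+1)/2$ unknowns, but it reduces to a smaller system when $p$ is small.

**Theorem 3.** Under the assumptions of Theorem 1 or 2, an iteration of Algorithm 1 needs three eigendecompositions of order $n$ and $O(n^3p^3)$ further operations. These include solving one positive definite system of order at most $np$.

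**Proof.** We decompose $S^k$, $\bar S$ and $X^{k+1}$. The rest of Step 2 costs $O(n^3)$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\bar S$, with eigenvalues $\sigma_i$. Order them so that exactly the first $\nu$ eigenvalues are below $1$. The proof of Claim 1 shows that $\nu\le\dim U_k\le p$. Let $B_{ij}$ be $v_iv_j^T+v_jv_i^T$, scaled to Frobenius norm one. By Lemma 2, the Hessian is
$$4\,\mathrm{Id}+\sum_{i\le\nu,\ j\ge i}\psi'[\sigma_i,\sigma_j]\ (\mathcal A^*B_{ij})\otimes(\mathcal A^*B_{ij}),$$
and all coefficients in the sum are positive. The Woodbury formula reduces the Newton equation to a system of order at most $n\nu$. Its matrix is a positive diagonal matrix plus one quarter of the Gram matrix of the $\mathcal A^*B_{ij}$.

It remains to form this Gram matrix. The inner product of $\mathcal A^*B$ and $\mathcal A^*B'$ is $\langle B,W\circ B'\rangle$, where $\circ$ is the entrywise product and $W_{ab}=2\sqrt{h_ah_b}/(h_a+h_b)$. Up to known scale factors, the Gram entry for $(i,j)$ and $(i',j')$ is therefore
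$$v_j^T\Big[\operatorname{Diag}\big(W(v_i\circ v_{i'})\big)+\operatorname{Diag}(v_{i'})\,W\operatorname{Diag}(v_i)\Big]v_{j'} . \tag{8}$$
For fixed $i$ and $i'$, two matrix products give all these entries. So the system is formed in $O(\nu^2n^3)$ operations and solved in $O(\nu^3n^3)$. Forming the right-hand side and recovering the step cost $O(n^3)$. □

For example, if $q$ is bounded, the work after forming $X^0$ is that of $O(\sqrt\beta)$ dense factorizations of order $n$, times the logarithm in Theorem 1.

**Remark 2.** If $\alpha>\varepsilon$ and there are no entry bounds, singular data reduce to the nonsingular case as in [6]. Choose coordinates in which $a^j=(a_1^j,0)$ and the $a_1^j$ span their space. Then $f(X)=f_1(X_{11})+f_2(X_{21})$.

Apply Algorithm 1 to $f_1$, with $(\alpha+\varepsilon)/2$ in place of $\varepsilon$, and minimize $f_2$ without constraints. Set
$$X_{22}=\varepsilon I+X_{21}(X_{11}-\varepsilon I)^{-1}X_{21}^T .$$
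Then $X\succeq\varepsilon I$ by the Schur complement test. Also $f(X)\le v(\alpha)$, because every $X'\succeq\alpha I$ has $X'_{11}\succeq\alpha I$. The bounds hold with the parameters of the reduced problem, but the entries of $X_{22}$ may be large.

## 4. A Generalization

When most eigenvalues of $X^*$ equal $\alpha$, the rank $r$ may be close to $n$, while $X^*-\alpha I$ has low rank. That matrix is the multiplier of the dual problem, so we apply (2) to the dual. We use one copy of the semidefinite constraint for each band, and we remove the shift on an estimate of the range of $X^*-\alpha I$.

We first need a way to reach a centered point in the general setting (2).

**Procedure C.** The input is a target $c$ and a point $y'$ with $S(y')\succeq I$. Put $w=c-y'$, $y=y'$ and $\tau=0$. If $w=0$, stop. Otherwise repeat the following until $\tau=1$:

- replace $\tau$ by $\min\{1,\ \tau+1/(32|w|_y^*)\}$;
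- take one Newton step from $y$ for $F_{y'+\tau w}$.

**Lemma 6.** Suppose that (5) holds. Let $\rho\ge1$ satisfy $\|y'-y^*\|\le\rho$ and $\operatorname{rank}\Pi_\circ+\langle P^*,T\rangle\le\rho^2$. Then Procedure C ends at a point centered for $c$, after at most $2+65\rho\ln(1+16\|w\|)$ Newton steps. At every iterate, $S(y)$ has at most $2\rho^2$ eigenvalues below $1$.

**Proof.** Put $c_\tau=y'+\tau w$. The point $y'$ minimizes $F_{c_0}$, and
$$\nabla F_{c_\tau}(y)=4(y-y')-4\tau w+\mathcal A^*\psi'(S(y)). \tag{9}$$
Each change of $\tau$ raises the decrement to at most $1/25+1/8<1/6$. By (b), each iterate is centered for its own $c_\tau$.

Put $c^*_\tau=y^*+\tau(c-y^*)$. The pair $(y^*,\tau P^*)$ satisfies (5) for $c_\tau^*$. Since $\langle P,T\rangle\ge0$, Lemma 5(ii) gives $\|\hat y(c^*_\tau)-y^*\|\le0.52\rho$.

The map $\hat y(\cdot)$ is the proximal map of a convex function, so it is nonexpansive. Also $\|c_\tau-c^*_\tau\|\le\rho$. With (a), every iterate therefore satisfies
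$$\|y-y^*\|\le1.52\rho+\tfrac1{48}\le2\rho .$$
Lemma 5(i) with $\sigma=1$ now gives the eigenvalue count.

We have $\|y-y'\|\le3\rho$ and $|\sigma\psi'(\sigma)|\le1$. So (4) and (9) yield
$$4\tau|w|_y^*\le\tfrac1{25}+6\rho+\sqrt2\,\rho\le8\rho .$$
Thus a step either reaches $\tau=1$ or multiplies $\tau$ by at least $1+1/(64\rho)$. By (4), the first step gives $\tau\ge\min\{1,1/(16\|w\|)\}$. The bound follows. □

Write $Z^k=X^k-\alpha I$ and $Z^*=X^*-\alpha I$. Define the norm $\|Y\|_-=\|\mathcal L^{-1}Y\|_H$, so that $\|Y\|_-^2=\sum_{i,j}2Y_{ij}^2/(h_i+h_j)$. For $\ell=0,\dots,\beta-1$, put
$$\eta_\ell=2^\ell\sqrt{h_1},\qquad E_\ell=\eta_\ell I+H/\eta_\ell,\qquad\mathcal BY=(2\beta)^{-1/2}\operatorname{diag}_\ell\big(E_\ell^{-1/2}YE_\ell^{-1/2}\big).$$
These matrices have two properties. First, $(E_\ell)_{ii}(E_\ell)_{jj}\ge h_i+h_j$, so
$$\|\mathcal BY\|_F\le\tfrac12\|Y\|_- . \tag{10}$$
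Second, for every $u\in R^n$ there is an $\ell$ with
$$u^TE_\ell u\le\tfrac52\,|u|\,|H^{1/2}u| . \tag{11}$$
Indeed, for $u\ne0$ it suffices to take $\eta_\ell\le|H^{1/2}u|/|u|<2\eta_\ell$.

**Algorithm 2**

*Step 1.*
Given $\alpha>\varepsilon$ and $s$, compute $X^0$;
let $k:=0$, $d_0=\|Z^0\|_H$ and $R=400\beta\sqrt s$.

*Step 2.*
If $d_k\le\frac12(\alpha-\varepsilon)\sqrt{h_1}$, go to Step 4;
let $t=d_k/R$, $\mu=\kappa\sqrt{2\beta s}\,d_0/t$ and $Y'=\mathcal L(X^k-X^0)/t$;
let $U$ be the span of $s$ leading right singular vectors of $H^{1/2}Z^k$;
let $\Gamma_\ell$ be the orthogonal projector onto $E_\ell^{1/2}\operatorname{range}\Pi[U]$;
let $\Gamma=\operatorname{diag}_\ell(\Gamma_\ell)$ and $T_1=3(I-\Gamma)$;
let $G$ be the positive part of the symmetric matrix $I-\mathcal BY'-T_1$.

*Step 3.*
In (2), let $\mathbb E$ consist of the pairs $(Y,\xi)$ with $\xi$ real and squared norm $\|Y\|_-^2+\xi^2$, and take
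$$\mathcal A(Y,\xi)=\operatorname{diag}\Big(\mathcal BY+\frac{\xi}{2R}G,\ \frac\xi2\Big),\qquad\Pi_\circ=\operatorname{diag}(\Gamma,1);$$
run Procedure C with $y'=(Y',2R)$ and $c=(-\mathcal LZ^0/t,\,-\mu)$, and call the result $(Y,\xi)$;
let $X^{k+1}=X^0+t\mathcal L^{-1}Y$, $d_{k+1}=d_k/2$ and $k:=k+1$;
go to Step 2.

*Step 4.*
Move from $X^k$ toward $X^0$ by the $H$-distance $\min\{d_k,\|X^k-X^0\|_H\}$, and return the resulting matrix.

**Theorem 4.** Let $H$ be nonsingular and $\alpha>\varepsilon$. Suppose that an integer $s$ with $1\le s\le n$ and $\operatorname{rank}(X^*-\alpha I)\le s$ is given. Let $J$ be the least nonnegative integer such that
$$2^J\ge\frac{2\|X^0-\alpha I\|_H}{(\alpha-\varepsilon)\sqrt{h_1}} .$$
Then Algorithm 2 returns an $\alpha$-suboptimal matrix after
$$O\big(\beta\sqrt s\ J\,(J+\ln(2\kappa s))\big)$$
Newton steps. The work per step is $O(\beta)$ eigendecompositions of order $n$ and $O(n^3\beta^6s^3)$ further operations. All implied constants are absolute.

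**Proof.** We show by induction that $\|X^k-X^*\|_H\le d_k$. The matrix $Z^*$ is the projection of $Z^0$ onto a convex cone in the norm $\|\cdot\|_H$. Hence $\|Z^*-Z^0\|_H\le d_0$, which starts the induction, and also $\|Z^*\|_H\le d_0$.

Assume the bound for $k$, and put $y^*=(\Lambda^*/t,0)$. We verify the hypotheses of Lemma 6 with $\rho=3R$.

*The starting point.* The induction hypothesis gives $\|Y'-\Lambda^*/t\|_-\le R$, and Lemma 3 gives $\operatorname{rank}\Gamma\le\beta^2s$. The number $\|G\|_F$ is the Frobenius distance from $\mathcal BY'+T_1$ to the set $\{S:S\succeq I\}$. This set contains $\mathcal B\Lambda^*/t+T_1+\Gamma$. By (10),
$$\|G\|_F\le R/2+\beta\sqrt s\le R .$$
Therefore
$$\|\mathcal A(Y,\xi)\|_F^2\le\tfrac14(\|Y\|_-+|\xi|)^2+\tfrac14\xi^2\le\|Y\|_-^2+\xi^2,$$
as (2) requires. Moreover $S(y')=\operatorname{diag}(\mathcal BY'+T_1+G,\,R)\succeq I$, and $\|y'-y^*\|\le\sqrt5\,R\le3R$.

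*The multiplier.* Put $Q=I-\Pi[U]$. Since $H^{1/2}Z^*$ has rank at most $s$, the Eckart–Young theorem gives $\|H^{1/2}Z^kQ\|_F\le d_k$. Hence $\|H^{1/2}Z^*Q\|_F\le2d_k$, and by Lemma 3,
$$\|H^{1/2}QZ^*Q\|_F\le4d_k. \tag{12}$$

Write $Z^*=VV^T$, where $V$ has columns $z_1,\dots,z_s$. After multiplying $V$ on the right by an orthogonal matrix, we may assume that the vectors $u_i=Qz_i$ are mutually orthogonal. Choose $\ell(i)$ so that (11) holds for $u_i$, and put
$$P_1=\frac{4\sqrt{2\beta}}t\operatorname{diag}_\ell\Big(E_\ell^{1/2}\sum_{i:\ \ell(i)=\ell}z_iz_i^T\ E_\ell^{1/2}\Big).$$
Then $P_1\succeq0$ and $\mathcal B^*P_1=4\mathcal LZ^*/t$, where the adjoint is taken with respect to $\|\cdot\|_-$. By (1), $\langle P_1,\mathcal B\Lambda^*\rangle=0$.

We have $E_\ell\preceq2\kappa\sqrt{h_1}\,I$ and $\operatorname{tr}Z^*\le\sqrt s\,d_0/\sqrt{h_1}$, so $\operatorname{tr}P_1\le8\mu$. Thus
$$\pi:=8\mu-\langle P_1,G\rangle/R\ \ge\ 0 .$$
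With $P^*=\operatorname{diag}(P_1,\pi)$, we obtain
$$\mathcal A^*P^*=(4\mathcal LZ^*/t,\ 4\mu)=4(y^*-c).$$
Since $\mathcal Ay^*=\operatorname{diag}(\mathcal B\Lambda^*/t,0)$, all the conditions (5) hold.

*The effect of the shift.* The vector $z_i-u_i$ lies in the range of $\Pi[U]$. So $|(I-\Gamma_\ell)E_\ell^{1/2}z_i|^2\le u_i^TE_\ell u_i$ for every $\ell$. Orthogonality of the $u_i$ gives
$$\sum_i|u_i|^2|H^{1/2}u_i|^2=\|H^{1/2}QZ^*Q\|_F^2 .$$
By (11), the Cauchy–Schwarz inequality and (12),
$$\langle P^*,T\rangle\le\frac{30\sqrt{2\beta}}t\sum_{i=1}^s|u_i|\,|H^{1/2}u_i|\le120\sqrt{2\beta s}\ R\le0.43R^2 .$$
Since $\operatorname{rank}\Pi_\circ\le\beta^2s+1$, we conclude that
$$\operatorname{rank}\Pi_\circ+\langle P^*,T\rangle\le R^2/2. \tag{13}$$

*Contraction.* Lemma 6 now applies, so the result $(Y,\xi)$ of Step 3 is centered for $c$. By Lemma 5(ii), (13) and (a),
$$\|X^{k+1}-X^*\|_H=t\,\|Y-\Lambda^*/t\|_-\le t\Big(\sqrt{2/15}\,R+\tfrac1{48}\Big)\le\frac{d_k}2 .$$
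This completes the induction.

*The output.* Step 4 is reached at $k=J$. The returned matrix $X$ satisfies
$$\|X-X^0\|_H=\max\{0,\ \|X^J-X^0\|_H-d_J\}\le\|X^*-X^0\|_H,$$
so $f(X)\le v(\alpha)$. Also $\|X-X^*\|_F\le2d_J/\sqrt{h_1}\le\alpha-\varepsilon$, so $\lambda[X]\ge\varepsilon$.

*The cost.* In iteration $k$,
$$\|c-y'\|\le d_0/t+\mu+3R\le2^kR\,\big(4+\kappa\sqrt{2\beta s}\big).$$
By Lemma 6, this iteration takes $O(R\,(k+\ln(2\kappa s)))$ Newton steps. Summing over $k<J$ gives the stated count.

At each Newton step, $S(y)$ is block diagonal, with $\beta$ blocks of order $n$ and one scalar block. It has $\nu\le18R^2=O(\beta^2s)$ eigenvalues below $1$. Choose its eigenvectors within the blocks, and argue as in Theorem 3. We have $\mathcal A^*B_{ij}=0$ unless $v_i$ and $v_j$ lie in the same block. So the reduced system has order at most $n\nu$.

Up to known scale factors, the Gram matrix of the $Y$-components is given by (8), with $W_{ab}=(h_a+h_b)/2$ and with each eigenvector $v$ of block $\ell$ replaced by $E_\ell^{-1/2}v$. The $\xi$-components add a matrix of rank at most one. A Newton step therefore costs $\beta$ eigendecompositions and $O(n^3\beta^6s^3)$ operations. Step 2 needs $O(\beta)$ eigendecompositions and $O(\beta n^3)$ operations, which is within the same bound. □
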